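\documentclass[envcountsect]{svjour3}

\smartqed
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bff}{\boldsymbol{f}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}

\begin{document}

\title{The Game of Two Identical Cars: a Short Derivation of the Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Two cars with the same constant speed and the same minimum turn radius move in a plane, and one tries to come within a given distance of the other. Buzikov and Galyaev described the barrier of this game for every positive capture radius. They found a critical radius at which its structure changes and gave the optimal feedback controls on it. We give a short, self-contained proof of these results. The barrier is a level set of one explicit function, which is found by letting both cars turn toward a fixed direction. A single identity for the derivative of this function yields the controls and a capturing strategy. A transversality argument locates the dispersal line. The proof uses no adjoint equations, no retrograde integration and no plots. It also verifies that the surface obtained separates the capture set from the escape set.
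\end{abstract}

\section{Introduction}

R.~Isaacs \cite{isaacs} posed the game of two cars, in which a pursuer and an evader drive at constant speeds along paths of bounded curvature, and he constructed a part of its barrier. Conditions for point capture from every initial state are due to E.~Cockayne \cite{cockayne} and G.T.~Rublein \cite{rublein}, and conditions for evasion are given in \cite{borowko}. L.~Meier \cite{meier} determined bounded capture regions from the reachable sets of the players. In \cite{chaudhari}, reachable sets lead to time-optimal feedback for a faster and more agile pursuer that starts far enough away.

Equal speeds and equal turn radii give the game of two identical cars (GTIC), whose only parameter is the capture radius $\ell$. A.W.~Merz \cite{merz} found the surfaces from which its barrier is assembled. I.~Mitchell \cite{mitchell} turned this solution into a test for Hamilton--Jacobi solvers, and the game still serves as a benchmark \cite{molu,weekly}.

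The work closest to ours is that of M.~Buzikov and A.~Galyaev \cite{bg}. For every $\ell>0$ they determined where each surface has to be cut off. They discovered that the pattern of intersections changes at $\ell_J\approx0.671$, and they expressed the barrier and the optimal controls on it through the state vector. Their derivation follows Isaacs' method. Candidate controls are obtained from the adjoint equations, five families of paths are integrated backward, the pairs of families that meet are identified from plotted slices, and nine intersection systems are solved.

We prove these results in another way, starting from an explicit lower bound $M$ for the distance that the evader can maintain. Where the cars approach each other, $M$ is the larger of two functions, one for each direction in which the evader can turn. One identity for their derivatives shows that the pursuer can keep both of them below a given positive level. Hence the barrier is the level set $M=\ell$. The five families become consecutive parts of one curve, and the cutting problem reduces to the fact that two arcs cross exactly once. The argument also supplies two things for which \cite{bg} gives no proof: winning strategies on the two sides of the barrier, and uniqueness of the intersections.

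Several ingredients are borrowed. Maximizing a predicted separation over directions is the idea behind N.N.~Krasovskii's extremal aiming, and our pursuit feedback is a variant of the extremal shift \cite{ks}. A recent escape certificate of this kind for linear dynamics appears in \cite{iskender}. Recovering a curve from its support function is classical. The rotation through half the relative heading, the functions $\xi_\ell$, $\eta_\ell$ and the names of the pieces come from \cite{bg}. No result of \cite{merz,mitchell,bg} is used in the proofs.

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:main} identifies the barrier with a level set of $M$, and Section~\ref{sec:barrier} computes this set and the critical radius. Section~\ref{sec:controls} treats the feedback controls, and Section~\ref{sec:conclusions} concludes.

\section{Problem formulation}\label{sec:problem}

Both cars have unit speed and unit minimum turn radius. Place the pursuer at the origin with its velocity along the $y$-axis. Let $\brho=(x,y)$ be the position of the evader, $r=|\brho|$, and let $\theta$ be the evader's heading, measured clockwise from the $y$-axis modulo $2\pi$. The state $\bz=(x,y,\theta)$ obeys
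\begin{equation}\label{eq:dyn}
\dot\bz=\bff(\bz,u,v)=(-uy+\sin\theta,\;-1+ux+\cos\theta,\;v-u),
\end{equation}
where $u,v\in[-1,1]$ are the turn rates of the pursuer and the evader. The game starts with $r>\ell>0$, and capture occurs when $r=\ell$. We write $[s]_+=\max(s,0)$.

A \emph{feedback} of the pursuer is a rule $u\in\Sgn\beta(\bz)$, where $\beta$ is continuous on an open set and zero outside it. Here $\Sgn s=\{\sgn s\}$ for $s\ne0$ and $\Sgn0=[-1,1]$. For a measurable $v(\cdot)$, its \emph{motions} are the absolutely continuous solutions of the resulting differential inclusion. They exist for all $t\ge0$, because the right-hand side has nonempty compact convex values, is measurable in $t$ and upper semicontinuous in $\bz$, and grows at most linearly \cite[\S7]{filippov}.

A state belongs to the \emph{capture set} $\mathcal W$ if some feedback leads to capture along every motion, for every measurable $v(\cdot)$. It belongs to the \emph{escape set} $\mathcal F$ if some control $v(\cdot)$ avoids capture against every measurable $u(\cdot)$. These sets are disjoint, and the \emph{barrier} $\mathcal B$ is their common boundary in the region $r>\ell$. Wider classes of strategies are not needed, since these two will decide the game from every state off $\mathcal B$.

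\section{Miss distance and the main equation}\label{sec:main}

For a unit vector $\bn$, let $a,b\in[0,\pi]$ be the angles that $\bn$ makes with the velocities of the pursuer and the evader, respectively. Put $g(s)=s-\sin s$ and
\begin{equation}\label{eq:M}
M(\bz)=\max_{|\bn|=1}\bigl\{(\bn,\brho)-[g(b)-g(a)]_+\bigr\}.
\end{equation}
The function $g$ is strictly increasing, $M$ is continuous, and $M\le r$.

\begin{lemma}\label{lem:evader}
From any state $\bz_0$, the evader has a control that ensures $r(t)\ge M(\bz_0)$ for all $t\ge0$ and all $u(\cdot)$.
\end{lemma}
\begin{proof}
Take a maximizer $\bn$ at $\bz_0$ and keep it fixed in the plane in which the cars drive. The evader turns toward $\bn$ at full rate and then drives straight, so its angle with $\bn$ at time $t$ is $[b-t]_+$. The pursuer's angle is at least $[a-t]_+$. Thus the separation of the cars along $\bn$ has derivative at least $\cos[b-t]_+-\cos[a-t]_+$. This expression does not change sign, and its integral over $[0,\infty)$ is $g(a)-g(b)$. So the separation never drops by more than $[g(b)-g(a)]_+$. \qed
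\end{proof}

\begin{lemma}\label{lem:closing}
If $r>0$ and $r-M\ge\delta>0$, then $\dot r\le\cos(\delta/2)-1<0$ for all controls.
\end{lemma}
\begin{proof}
Taking $\bn=\brho/r$ in \eqref{eq:M} gives $g(b)-g(a)\ge\delta$. Hence $\delta\le\pi$, and $b-a\ge\delta/2$ because $g'\le2$. Therefore
\[
\dot r=\cos b-\cos a=-2\sin\tfrac{a+b}2\sin\tfrac{b-a}2\le-2\sin^2\tfrac{b-a}2\le\cos\tfrac\delta2-1,
\]
as claimed. \qed
\end{proof}

To capture, the pursuer therefore only has to hold $M$ below a level smaller than $\ell$. We study $M$ in axes attached to the bisector of the two velocities. For $\theta\in(0,2\pi)$ and a sign $\sigma=\pm1$, set
\[
X=-x\cos\tfrac\theta2+y\sin\tfrac\theta2,\quad
Y_\sigma=-\sigma\bigl(x\sin\tfrac\theta2+y\cos\tfrac\theta2\bigr),\quad
\omega_-=\tfrac\theta2,\quad\omega_+=\pi-\tfrac\theta2 .
\]
The symmetry $(x,y,\theta)\mapsto(-x,y,2\pi-\theta)$ preserves $X$ and exchanges the two signs. We drop the index $\sigma$ when it is fixed. Equations \eqref{eq:dyn} become
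\begin{equation}\label{eq:XY}
\dot X=-2\sin\omega-\sigma\,\tfrac{u+v}2\,Y,\qquad
\dot Y=\sigma\,\tfrac{u+v}2\,X,\qquad
\dot\omega=\sigma\,\tfrac{u-v}2 .
\end{equation}
Let $\Omega=\{\bz:0<\theta<2\pi,\ X>0\}$. We have $r\dot r=-2X\sin\omega$, and $\dot r=0$ when $\theta=0$. So Lemma~\ref{lem:closing} gives
\begin{equation}\label{eq:incl}
\{\bz:M\le\ell<r\}\subset\Omega .
\end{equation}

For $\omega,\varphi\in[0,\pi]$, define the $C^2$ function
\[
h(\omega,\varphi)=g(\omega+\varphi)-g(|\omega-\varphi|)=
\begin{cases}
2\varphi-2\cos\omega\sin\varphi,&\varphi\le\omega,\\
2\omega-2\sin\omega\cos\varphi,&\varphi\ge\omega,
\end{cases}
\]
which is positive for $\omega,\varphi>0$. Put
\[
F_\sigma(\varphi)=X\sin\varphi+Y_\sigma\cos\varphi-h(\omega_\sigma,\varphi),\qquad
M_\sigma(\bz)=\max_{0\le\varphi\le\pi}F_\sigma(\varphi).
\]

\begin{lemma}\label{lem:max}
Let $\bz\in\Omega$. Then $M=\max(M_-,M_+)$. An angle $\varphi$ with $F_\sigma(\varphi)>0$ maximizes $F_\sigma$ if and only if
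\begin{equation}\label{eq:foc}
\varphi=0,\ F_\sigma'(0)\le0\qquad\text{or}\qquad0<\varphi<\pi,\ F_\sigma'(\varphi)=0,
\end{equation}
and it is then the only maximizer.
\end{lemma}
\begin{proof}
In the axes $(X,Y_-)$, the pursuer's velocity is $(\sin\omega_-,\cos\omega_-)$ and the evader's is $(-\sin\omega_-,\cos\omega_-)$. For $\bn=(\sin\varphi,\cos\varphi)$ with $0\le\varphi\le\pi$,
\[
a=|\omega_--\varphi|\le b=\min(\omega_-+\varphi,\;2\pi-\omega_--\varphi).
\]
So the expression maximized in \eqref{eq:M} equals $\max(F_-(\varphi),F_+(\pi-\varphi))$. For every other $\bn$ it is at most $(\bn,\brho)\le|Y_-|=\max(F_-(0),F_+(0))$. This proves the first claim.

Condition \eqref{eq:foc} is necessary because $F'(\pi)=-X<0$. Conversely, we have $(F''+F)(s)=-2\min(\omega,s)\le0$, and for $\psi\in[0,\pi]$
\[
F(\psi)=F(\varphi)\cos(\psi-\varphi)+F'(\varphi)\sin(\psi-\varphi)+\int_\varphi^\psi\sin(\psi-s)\,(F''+F)(s)\,\mathrm ds .
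\]
Under \eqref{eq:foc} the last two terms are nonpositive, so $F(\psi)<F(\varphi)$ for $\psi\ne\varphi$. \qed
\end{proof}

On the open set $\Omega_\sigma=\{\bz\in\Omega:M_\sigma>0\}$, denote the maximizer by $\varphi_\sigma(\bz)$. We use the envelope theorem \cite{danskin}: the maximum of a $C^1$ function over a parameter in a compact interval is $C^1$ on any open set where the maximizer is unique, and its gradient is computed with the maximizer held fixed. Thus $M_\sigma$ is $C^1$ on $\Omega_\sigma$. The next identity takes the place of Isaacs' main equation.

\begin{lemma}\label{lem:main}
On $\Omega_\sigma$, put $u_\sigma=\sigma\sgn(\varphi_\sigma-\omega_\sigma)$. Then
\begin{equation}\label{eq:main}
\dot M_\sigma=A_\sigma(1-u_\sigma u)-B_\sigma(1-\sigma v),
\end{equation}
where $A_\sigma$, $B_\sigma$ depend only on $\bz$, $0\le A_\sigma\le B_\sigma$, and $B_\sigma>0$. Moreover, $A_\sigma=B_\sigma$ exactly when $\varphi_\sigma=0$, and $A_\sigma=0$ exactly when $\varphi_\sigma=\omega_\sigma$.
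\end{lemma}
\begin{proof}
By \eqref{eq:XY}, changing $\sigma$ amounts to changing the signs of $u$ and $v$, so let $\sigma=-1$. If $\varphi=0$, then $\dot M_-=\dot Y=-X(u+v)/2$, which is \eqref{eq:main} with $A=B=X/2$.

If $\varphi>0$, then $X\cos\varphi-Y\sin\varphi=h_\varphi$ by \eqref{eq:foc}, and \eqref{eq:XY} gives
\[
\dot M_-=-2\sin\omega\sin\varphi-\tfrac{u+v}2\,h_\varphi-\tfrac{v-u}2\,h_\omega .
\]
Put $A=1-\cos(\omega-\varphi)$ and $B=1-\cos(\omega+\varphi)$. Then $h_\varphi=B+u_-A$, $h_\omega=B-u_-A$, and $B-A=2\sin\omega\sin\varphi>0$. Substitution gives \eqref{eq:main}. \qed
\end{proof}

In particular, a full turn of the evader to one side cannot increase the function that belongs to the other side, whatever the pursuer does:
\begin{equation}\label{eq:other}
v=-\sigma\quad\Longrightarrow\quad\dot M_\sigma\le(1+|u|)A_\sigma-2B_\sigma\le0\quad\text{on }\Omega_\sigma .
\end{equation}
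This lets the pursuer control both functions at once.

\begin{lemma}\label{lem:pursuer}
For $0<c\le\ell$, there is a feedback under which every motion that starts with $M\le c$ satisfies $M\le c$ until capture, for every $v(\cdot)$.
\end{lemma}
\begin{proof}
The function $N=[M_--c]_+^2+[M_+-c]_+^2$ is $C^1$ on $\Omega$, and $\dot N=\alpha(\bz)-\beta(\bz)u+\gamma(\bz)v$ with continuous coefficients. Use the feedback $u\in\Sgn\beta$, which minimizes $\dot N$ for every $v$.

Against $v=\sigma$, the reply $u=u_\sigma$ (any reply if $M_\sigma\le0$) gives $\dot N\le0$ by \eqref{eq:main} and \eqref{eq:other}. Hence every value of the feedback gives $\dot N\le0$ for $v=\pm1$, and so for all $v\in[-1,1]$. Thus $N=0$, that is, $M\le c$, while the motion is in $\Omega$. By continuity and \eqref{eq:incl}, the motion cannot leave $\Omega$ before capture. \qed
\end{proof}

\begin{theorem}\label{th:level}
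For every $\ell>0$,
\[
\{M<\ell<r\}\subset\mathcal W,\qquad\{M>\ell\}\subset\mathcal F,\qquad\mathcal B=\{M=\ell<r\}.
\]
\end{theorem}
\begin{proof}
If $M(\bz_0)<\ell$, apply Lemma~\ref{lem:pursuer} with a positive $c\in[M(\bz_0),\ell)$. Until capture, Lemma~\ref{lem:closing} holds with $\delta=\ell-c$, so capture occurs in finite time. The second inclusion is Lemma~\ref{lem:evader}. Since both sets on the left are open, $M=\ell$ on $\mathcal B$.

By \eqref{eq:M}, $M(\lambda\brho,\theta)\le\lambda M(\brho,\theta)$ for $0<\lambda<1$, and the reverse inequality holds for $\lambda>1$. So each state with $M=\ell<r$ is a limit of states from $\mathcal W$ and of states from $\mathcal F$. \qed
\end{proof}

\section{Barrier}\label{sec:barrier}

\subsection{Semipermeable surfaces}

Let $\Gamma^\sigma=\{\bz\in\Omega:M_\sigma=\ell\}$. By Lemma~\ref{lem:max}, this surface is given by $F_\sigma(\varphi)=\ell$ and \eqref{eq:foc}. For $\varphi=0$ these conditions read $Y=\ell$, $X\le2-2\cos\omega$. For $0<\varphi<\pi$ they read
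\begin{equation}\label{eq:support}
(X,Y)=(\ell+h)(\sin\varphi,\cos\varphi)+h_\varphi(\cos\varphi,-\sin\varphi).
\end{equation}
Introduce the functions
\[
\xi_\ell(s)=(\ell+s)\sin\tfrac s2+2\cos\tfrac s2,\qquad
\eta_\ell(s)=(\ell+s)\cos\tfrac s2-2\sin\tfrac s2,
\]
which satisfy $\xi_\ell^2+\eta_\ell^2=(\ell+s)^2+4$. Inserting $h$ into \eqref{eq:support}, we find that a $\theta$-slice of $\Gamma^\sigma$ consists of the following points $(X,Y_\sigma)$, where $\omega=\omega_\sigma$:
\begin{equation}\label{eq:pieces}
\begin{array}{lll}
\mathcal P:&(X,\ \ell),&0<X<2-2\cos\omega;\\[2pt]
\mathcal{PL}:&(2-2\cos\omega,\ \ell);&\\[2pt]
\mathcal{TD}:&(\xi_\ell(2\varphi)-2\cos\omega,\ \eta_\ell(2\varphi)),&0<\varphi<\omega;\\[2pt]
\mathcal{UL}:&((\ell+2\omega)\sin\omega,\ \eta_\ell(2\omega)),&\varphi=\omega;\\[2pt]
\mathcal{TS}:&((\ell+2\omega)\sin\varphi,\ (\ell+2\omega)\cos\varphi-2\sin\omega),\quad&\omega<\varphi<\pi.
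\end{array}
\end{equation}
These are the primary surface, its boundary line, and the universal line between its two families of tributaries.

The $\varphi$-derivative of \eqref{eq:support} is $(\ell+2\min(\omega,\varphi))(\cos\varphi,-\sin\varphi)$. So the pieces, in the order listed, form one $C^1$ arc with unit tangent $(\cos\varphi,-\sin\varphi)$. It runs from $(0,\ell)$ to $(0,-\ell-2\omega-2\sin\omega)$, ends excluded. Along it $X$ first increases and then decreases, so all the listed points do lie in $\Omega$. They also have $r>\ell$: this is clear for $\varphi=0$, and otherwise $r\ge\ell+h$. By Theorem~\ref{th:level}, \eqref{eq:incl} and Lemma~\ref{lem:max},
\begin{equation}\label{eq:union}
\mathcal B=\mathcal B^-\cup\mathcal B^+,\qquad\mathcal B^\sigma=\{\bz\in\Gamma^\sigma:M_{-\sigma}\le\ell\}.
\end{equation}

\subsection{Dispersal line}

We use an elementary \emph{crossing principle}. If a continuous function on an interval has a positive derivative at each of its zeros, then it has at most one zero, and it is negative before that zero and positive after it.

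\begin{lemma}\label{lem:cross}
For each $\theta\in(0,2\pi)$, the slices of $\Gamma^-$ and $\Gamma^+$ have exactly one common point $D(\theta)$. On the slice of $\Gamma^\sigma$, we have $M_{-\sigma}<\ell$ before $D(\theta)$ and $M_{-\sigma}>\ell$ after it. At $D(\theta)$,
\begin{equation}\label{eq:angles}
\varphi_-<\omega_+,\qquad\varphi_+<\omega_- .
\end{equation}
\end{lemma}
\begin{proof}
Consider any common point. Since $g(2\pi-s)=2\pi-g(s)$,
\[
F_{-\sigma}(\pi-\varphi)-F_\sigma(\varphi)=2g(\omega_\sigma+\varphi)-2\pi .
\]
At $\varphi=\varphi_\sigma$ the left side is nonpositive, so $\omega_\sigma+\varphi_\sigma\le\pi$. If equality held, both functions on the left would have an interior maximum there, while the right side would have derivative $4$. This proves \eqref{eq:angles}, and hence $\varphi_-+\varphi_+<\pi$. The two angles are not both zero, because $Y_-=-Y_+$ and $\ell>0$.

In the axes $(X,Y_\sigma)$, the gradient of $M_{-\sigma}$ is $(\sin\varphi_{-\sigma},-\cos\varphi_{-\sigma})$. So at every common point, the derivative of $M_{-\sigma}$ along the slice of $\Gamma^\sigma$ is $\sin(\varphi_-+\varphi_+)>0$. At the start of the arc, $M_{-\sigma}=\max_\varphi(-\ell\cos\varphi-h(\omega_{-\sigma},\varphi))<\ell$. At its end, $M_{-\sigma}\ge Y_{-\sigma}>\ell$. The crossing principle finishes the proof. \qed
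\end{proof}

The points $D(\theta)$ form the dispersal line. To see which pieces meet there, we compare $D(\theta)$ with two junctions: the point $U(\theta)$ of type $\mathcal{UL}$ on $\Gamma^-$ and the point $L(\theta)$ of type $\mathcal{PL}$ on $\Gamma^+$.

\begin{lemma}\label{lem:thresholds}
The equations $U(\theta)=D(\theta)$ and $L(\theta)=D(\theta)$ have unique solutions $\theta_U$ and $\theta_L$ in $(0,2\pi)$, both smaller than $\pi$. The point $U(\theta)$ precedes $D(\theta)$ exactly when $\theta<\theta_U$, and $L(\theta)$ precedes $D(\theta)$ exactly when $\theta>\theta_L$.
\end{lemma}
\begin{proof}
The curve $U$ is $(x,y)=(\cos\theta-1,\ \ell+\theta-\sin\theta)$. By \eqref{eq:dyn}, it is a trajectory for $(u,v)=(0,-1)$, with $\dot\theta=-1$. Wherever $M_+=\ell$ on it, \eqref{eq:other} gives $\dot M_+\le A_+-2B_+<0$.

The curve $L$ is $(X,Y_+)=(2+2\cos\frac\theta2,\ \ell)$. By \eqref{eq:XY}, it is a trajectory for $(u,v)=(-1,1)$, with $\dot\theta=2$. Wherever $M_-=\ell$ on it, $\varphi_->0$ because $Y_-=-\ell$, and so $\dot M_-\le2A_--2B_-<0$.

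Thus the crossing principle applies to $M_+(U(\theta))-\ell$ and to $\ell-M_-(L(\theta))$. Both are negative for small $\theta$, since as $\theta\to0$
\[
M_+(U)\to\max_\varphi(-\ell\cos\varphi-h(\pi,\varphi))<\ell,\qquad M_-(L)\to\sqrt{16+\ell^2}.
\]
At $\theta=\pi$, the point $U$ comes after $D$ by \eqref{eq:angles}. The reflection $Y\mapsto-Y$ exchanges the two arcs of this slice, so $Y=0$ at $D$, and $L$ precedes $D$. By Lemma~\ref{lem:cross}, both functions are therefore positive at $\theta=\pi$. \qed
\end{proof}

It remains to order $\theta_U$ and $\theta_L$. On $(0,2\pi)$, the function $\eta_\ell(w)+\ell$ has derivative $-\frac12(\ell+w)\sin\frac w2<0$ and falls from $2\ell$ to $-2\pi$. It also increases strictly with $\ell$. So it has one zero $w_\ell$, which increases strictly with $\ell$. The function
\[
k(w)=w\tan\tfrac w4-4\cos\tfrac w2
\]
is strictly increasing on $(0,2\pi)$, and $k(2\pi/3)<0<k(\pi)$. Let $\vartheta_J\in(2\pi/3,\pi)$ be its zero, and put
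\[
\ell_J=-2\,\frac{\cos\frac{\vartheta_J}2+\cos\vartheta_J}{\sin\frac{\vartheta_J}2}>0 .
\]
Numerically, $\vartheta_J\approx2.343$ and $\ell_J\approx0.671$.

\begin{lemma}\label{lem:critical}
We have $\sgn(\theta_U-\theta_L)=\sgn(\ell-\ell_J)$. If $\ell\le\ell_J$, then $\theta_U=w_\ell$. Moreover, $w_{\ell_J}=\vartheta_J$.
\end{lemma}
\begin{proof}
The equation $\eta_\ell(w)+\ell=0$ can be written as
\begin{equation}\label{eq:w}
(\ell+w)\bigl(1+\cos\tfrac w2\bigr)=w+2\sin\tfrac w2 .
\end{equation}
For $w=\vartheta_J$ we have $w=4(1+\cos\frac w2)\cot\frac w2$, and solving \eqref{eq:w} for $\ell$ gives $\ell_J$. So $w_{\ell_J}=\vartheta_J$, and $k(w_\ell)$ has the sign of $\ell-\ell_J$.

The point $U(\theta)$ lies on the line $Y_+=\ell$ exactly when $\theta=w_\ell$. There, by \eqref{eq:w},
\[
X(U)-X(L)=(\ell+w_\ell)\sin\tfrac{w_\ell}2-2-2\cos\tfrac{w_\ell}2=k(w_\ell).
\]
Hence the curve $U$ meets the piece $\mathcal P$ of $\Gamma^+$ exactly when $\ell<\ell_J$, and it meets the piece $\mathcal{PL}$ exactly when $\ell=\ell_J$. By Lemma~\ref{lem:thresholds}, $U$ meets $\Gamma^+$ only at $D(\theta_U)$. This point lies on $\mathcal P$ exactly when $\theta_U<\theta_L$, and on $\mathcal{PL}$ exactly when $\theta_U=\theta_L$. \qed
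\end{proof}

\subsection{Valid parts of the barrier}

A superscript on the name of a piece will indicate $\sigma$. By symmetry, it suffices to locate $D(\theta)$ for $\theta\le\pi$.

\begin{theorem}\label{th:barrier}
Let $\ell>0$. The barrier has no points with $\theta=0$. For $\theta\in(0,2\pi)$, its slice consists of the two arcs \eqref{eq:pieces}, $\sigma=\pm1$, each taken from its start up to and including $D(\theta)$.

For $0<\theta\le\pi$, write $p=2\varphi_-$ and $q=2\varphi_+$ at $D(\theta)$. This point is determined as follows, where at the ends of each range the pieces include their junction points.
\begin{enumerate}
\item[(a)] If $\theta\le\min(\theta_U,\theta_L)$, then $\mathcal{TS}^-$ meets $\mathcal P^+$, and
\[
\cos\tfrac p2=\frac{2\sin\frac\theta2-\ell}{\ell+\theta},\qquad
X=\sqrt{(\ell+\theta)^2-\bigl(\ell-2\sin\tfrac\theta2\bigr)^2}.
\]
\item[(b)] If $\ell\le\ell_J$ and $\theta_U\le\theta\le\theta_L$, then $\mathcal{TD}^-$ meets $\mathcal P^+$, and
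\[
p=w_\ell,\qquad X=\sqrt{(\ell+w_\ell)^2-\ell^2+4}-2\cos\tfrac\theta2 .
\]
\item[(c)] If $\ell\ge\ell_J$ and $\theta_L\le\theta\le\theta_U$, then $\mathcal{TS}^-$ meets $\mathcal{TD}^+$. Here $q$ is the only root in $[0,\theta)$ of
\begin{equation}\label{eq:q}
(\ell+\theta)^2=\bigl(2+2\cos\tfrac{q-\theta}2\bigr)^2+\bigl(\ell+q+2\sin\tfrac{q-\theta}2\bigr)^2,
\end{equation}
and
\[
\frac{p+\theta}2=\pi-\arcsin\frac{(\ell+\theta)^2-(\ell+q)^2}{4(\ell+\theta)} .
\]
\item[(d)] If $\theta\ge\max(\theta_U,\theta_L)$, then $\mathcal{TD}^-$ meets $\mathcal{TD}^+$, and $(p,q)$ is the only solution in $[0,\theta]\times[0,2\pi-\theta]$ of
\begin{equation}\label{eq:pq}
\xi_\ell(p)-\xi_\ell(q)=4\cos\tfrac\theta2,\qquad\eta_\ell(p)+\eta_\ell(q)=0 .
\end{equation}
\end{enumerate}
For $\ell\le\ell_J$, the thresholds are
\[
\theta_U=w_\ell,\qquad\theta_L=2\arccos\frac{\sqrt{(\ell+w_\ell)^2-\ell^2+4}-2}4 .
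\]
For $\ell\ge\ell_J$, $\theta_L$ is the only $\theta\in(0,2\pi)$ that satisfies \eqref{eq:q} with $q=0$, and $\theta_U$ is the only $\theta\in(0,2\pi)$ that satisfies \eqref{eq:pq} with $p=\theta$ and some $q\in[0,2\pi-\theta]$. For $\ell=\ell_J$, both equal $\vartheta_J$.
\end{theorem}
\begin{proof}
The description of the slices is \eqref{eq:union} combined with Lemma~\ref{lem:cross}. By Lemma~\ref{lem:thresholds} and its mirror image, $D(\theta)$ lies on $\mathcal{TS}^-$ for $\theta<\theta_U$ and on $\mathcal{TD}^-$ for $\theta_U<\theta<2\pi-\theta_L$. Likewise, it lies on $\mathcal P^+$ for $\theta<\theta_L$ and on $\mathcal{TD}^+$ for $\theta_L<\theta<2\pi-\theta_U$. With Lemma~\ref{lem:critical}, this gives the four cases.

Now equate the corresponding rows of \eqref{eq:pieces}, using $Y_-=-Y_+$ and $\cos\omega_+=-\cos\frac\theta2$. In (a) and (b), the equation $Y_-=-\ell$ gives $p$, and then $X$. In (d) we get \eqref{eq:pq}, whose solution is unique by Lemma~\ref{lem:cross}. In (c) we get
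\[
(\ell+\theta)\sin\tfrac p2=\xi_\ell(q)+2\cos\tfrac\theta2,\qquad
(\ell+\theta)\cos\tfrac p2=2\sin\tfrac\theta2-\eta_\ell(q).
\]
With $\tau=(p+\theta)/2$ and $d=(q-\theta)/2$, the addition formulas turn these into
\[
(\ell+\theta)\sin\tau=2+2\cos d+(\ell+q)\sin d,\quad
(\ell+\theta)\cos\tau=2\sin d-(\ell+q)\cos d .
\]
The sum of their squares is \eqref{eq:q}, and it can also be written as $(\ell+\theta)^2=(\ell+q)^2+4(\ell+\theta)\sin\tau$. By \eqref{eq:angles}, $\tau<\pi$ and $-\pi/2\le d<0$. Hence $\cos\tau<0$, which selects the stated branch of the arcsine. The root $q$ is unique because the right side of \eqref{eq:q} has $q$-derivative $2(\ell+q)(1+\cos d)>0$.

For $\ell\le\ell_J$, Lemma~\ref{lem:critical} gives $\theta_U$, and putting $X=2+2\cos\frac\theta2$ in (b) gives $\theta_L$. For $\ell\ge\ell_J$, put $q=0$ in (c) and $p=\theta$ in (d). The first equation becomes $\theta^2+2\ell(\theta+2\sin\frac\theta2)=8+8\cos\frac\theta2$, whose left side increases and whose right side decreases. The second system implies that $U(\theta)\in\Gamma^+$, which forces $\theta=\theta_U$. \qed
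\end{proof}

Theorem~\ref{th:barrier} is the description given in \cite{bg}, in other parameters. There the sign $\sigma$ is called $\upsilon$. The angles $\theta_U$, $\theta_L$ are called $\vartheta^{12}_\ell$, $\vartheta^{21}_\ell$, and their minimum and maximum are $\vartheta^1_\ell$, $\vartheta^2_\ell$. The parameters $(\tau,\vartheta)$ of \cite{bg} are given by
\[
\begin{array}{lll}
\vartheta=2\omega_\sigma,&\tau=\omega_\sigma+\varphi_\sigma&\text{on }\mathcal{TD},\ \mathcal{UL},\ \mathcal{TS};\\[2pt]
\vartheta=2\pi-2\omega_\sigma,\quad&\tau=\arccos\bigl(\cos\frac\vartheta2-\frac X2\bigr)-\frac\vartheta2\quad&\text{on }\mathcal P,\ \mathcal{PL}.
\end{array}
\]
Each cutoff $\tau^{\max}$ of \cite{bg} is the value of $\tau$ at $D(\theta)$, or at the end of the piece if the whole piece precedes $D(\theta)$.\footnote{We refer to the arXiv text. In the first line of its formula for $\tau^{\max}_{\mathcal B_{\mathcal P},\ell}$, the sum of squares under the root should be a difference, as in its preceding intersection formula and in case (a).} The scalar equations for $p_\ell$ and $n_\ell$ used there follow from \eqref{eq:pq} by eliminating $q$ with $(\ell+q)^2=\xi_\ell^2(q)+\eta_\ell^2(q)-4$.

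\section{Optimal feedback controls}\label{sec:controls}

We first express the barrier through the state vector. On $\mathcal P$ and $\mathcal{PL}$ we have $\ell=Y$ and $\varphi=0$. For the other pieces, put
\[
R=\sqrt{X^2+(Y+2\sin\omega)^2},\qquad Q=\sqrt{(X+2\cos\omega)^2+Y^2-4}.
\]
Solving \eqref{eq:pieces} for $\ell$ and $\varphi$ gives
\begin{equation}\label{eq:state}
\begin{aligned}
\ell&=R-2\omega,&\varphi&=\arccos\frac{Y+2\sin\omega}R&&\text{on }\mathcal{UL},\ \mathcal{TS};\\
\ell&=Q-2\varphi,&\varphi&=\arccos\frac{QY+2(X+2\cos\omega)}{Q^2+4}&&\text{on }\mathcal{TD}.
\end{aligned}
\end{equation}
Conversely, within $\Omega$ these equations and the parameter ranges of Theorem~\ref{th:barrier} define the pieces. For $\mathcal{TD}$ one adds the condition $Q(X+2\cos\omega)>2Y$, which expresses $\sin\varphi>0$.

The cutoffs can in fact be bypassed. Formulas \eqref{eq:state} hold at every positive level of $M_\sigma$, so on $\Omega_\sigma$ the maximizer $\varphi_\sigma$ is either $0$ or one of the two arccosines. Evaluate $F_-$ and $F_+$ at those of these angles that are defined. A state of $\Omega$ lies on the barrier exactly when the largest of these at most six numbers equals $\ell$. A pair $(\sigma,\varphi)$ that attains it then gives the controls, with no equation to solve.

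\begin{proposition}\label{prop:controls}
For every $\ell>0$, the optimal controls on $\mathcal B^\sigma$ are
\[
v^*=\sigma,\qquad
u^*=u_\sigma=\begin{cases}
-\sigma&\text{on }\mathcal P^\sigma,\ \mathcal{PL}^\sigma,\ \mathcal{TD}^\sigma,\\
0&\text{on }\mathcal{UL}^\sigma,\\
\sigma&\text{on }\mathcal{TS}^\sigma,
\end{cases}
\]
in the following sense.
\begin{enumerate}
\item[(i)] They solve Isaacs' main equation. For the normal $\nu=\nabla M_\sigma$ and all $u,v\in[-1,1]$,
\[
(\nu,\bff(\bz,u^*,v))\le0\le(\nu,\bff(\bz,u,v^*)),
\]
and the first inequality is strict for $v\ne v^*$.
\item[(ii)] Let the game start on $\mathcal B^\sigma$, and let the evader use $v^*$. Motions with $u=u^*(\bz)$ almost everywhere exist, and they stay on $\mathcal B^\sigma$ as long as $r>\ell$. Any other play of the pursuer takes the state into $\mathcal F$.
\end{enumerate}
On the dispersal line $\mathcal B^-\cap\mathcal B^+$, these statements hold for both signs.
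\end{proposition}
\begin{proof}
The values of $u_\sigma$ are read from \eqref{eq:pieces}, and (i) is immediate from \eqref{eq:main}.

Let $v=\sigma$. While the state is in $\Omega$, \eqref{eq:other} keeps $M_{-\sigma}\le\ell$, and $\dot M_\sigma=A_\sigma(1-u_\sigma u)\ge0$. So, by \eqref{eq:incl} and Theorem~\ref{th:level}, the state stays on $\mathcal B^\sigma$ until capture if $u\in\Sgn(A_\sigma u_\sigma)$ almost everywhere, and it enters $\mathcal F$ otherwise. The product $A_\sigma u_\sigma$ is continuous, being the coefficient of $-u$ in $\dot M_\sigma$. Hence this rule is a feedback and has motions.

Off $\mathcal{UL}^\sigma$, the rule says that $u=u_\sigma$. On $\mathcal{UL}^\sigma$, the function $x-\sigma(1-\cos\theta)$ vanishes, so its derivative vanishes at almost every time spent there. By \eqref{eq:dyn}, this derivative is $-u(y-\sigma\sin\theta)=-u(\ell+2\omega_\sigma)$. Thus $u=0$ at almost all such times. \qed
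\end{proof}

On the dispersal line, \cite{bg} lists both values $\pm1$ for each player. Proposition~\ref{prop:controls} shows which pairs occur: the evader picks $\sigma$, and the pursuer must answer with $u_\sigma$. A pursuer who does not observe this choice still keeps $M\le\ell$ by the feedback of Lemma~\ref{lem:pursuer} with $c=\ell$.

The controls listed in \cite{bg} for the boundary of the usable part, where $r=\ell$ and $\dot r=0$, are limits of the ones above. The line $X=0$, $Y_\sigma=\ell$ is an edge of $\mathcal P^\sigma$ and inherits $(u^*,v^*)=(-\sigma,\sigma)$. The half-circle $\theta=0$, $r=\ell$, $\sgn x=\sigma$ is an edge of the valid part of $\mathcal{TS}^\sigma$, since $p\to2\pi$ as $\theta\to0$ in case (a). It inherits $u^*=v^*=\sgn x$. Any equal controls preserve $\theta=0$ and $r=\ell$, so this formula also serves at $x=0$.

\section{Conclusions}\label{sec:conclusions}

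For every positive capture radius, the barrier of the GTIC is the part of the level set $M=\ell$ that lies outside the capture circle, where $M$ is the function \eqref{eq:M}. Its pieces come from a first-order condition for a maximum in one variable. The cutoffs and the critical radius come from a single crossing of two arcs, and the controls come from identity \eqref{eq:main}. This recovers the description of Buzikov and Galyaev and proves that each player wins on its own side of the barrier.

Like \cite{bg}, we have treated only the game of kind, and the capturing feedback is not claimed to be time-optimal. The equality of the speeds and of the turn radii is used in Lemmas~\ref{lem:evader}--\ref{lem:main}. We do not know whether a similar formula describes the barrier for unequal cars.

\end{document}
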